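# Compressed Learning by Thresholding: A Short Proof of the SVM Bound in the Measurement Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calderbank, Jafarpour and Schapire proved that a soft margin SVM, trained on restricted isometry measurements of sparse data, has hinge loss close to that of the best linear classifier on the original data. We give a short proof of their theorem, with the same hypothesis, rate and confidence, and with an explicit constant. The main observation is that any linear classifier can be moved to the measurement domain by deleting its small coordinates and multiplying by the measurement matrix. The result makes nearly the same prediction on every sparse vector. A rescaling of the hinge loss then lets us compare the SVM with this one classifier. The proof needs no convex duality, no auxiliary SVM in the data domain, and no fast-rate theorem for regularized objectives. Its only outside ingredient is the textbook Rademacher bound for a bounded class of functions.

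## 1 Introduction

Sparse data are often acquired through a few linear measurements. If the aim is to classify the data, it is natural to skip reconstruction and train on the measurements. Calderbank, Jafarpour and Schapire [1] justified this practice. They showed that a measurement matrix with restricted isometry constant $\epsilon$ costs the soft margin SVM only $O(\sqrt\epsilon)$ in hinge loss, on top of the usual $O(1/\sqrt M)$ cost of learning from $M$ examples.

A proof has to overcome two obstacles. The restricted isometry property concerns sparse vectors, whereas a good classifier $w_0$ may be dense, so its image $Aw_0$ under the measurement matrix is not controlled. Also, the SVM is penalized rather than confined to a ball, and uniform convergence over a ball that surely contains it gives too slow a rate.

The proof in [1] meets the first obstacle by training a second SVM in the data domain. Convex duality writes that SVM as a combination of training points with bounded coefficients, and the matrix is shown to nearly preserve inner products of such combinations. The second obstacle is met by invoking, once in each domain, the fast-rate theorem of Sridharan, Shalev-Shwartz and Srebro [2], which rests on localized Rademacher complexities and peeling. Arora, Khodak, Saunshi and Vodrahalli [3] followed the same plan to treat convex Lipschitz losses and more general data sets, and later papers such as [4] quote their version. These are the simplest earlier proofs that we know. McVay, Liu and Narayanan [5] treated separable distributions by projecting the hard margin SVM of the distribution.

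Our proof is simpler in two respects. First, it replaces the auxiliary SVM by a formula: threshold $w_0$, then apply $A$. This classifier does not depend on the sample, the distribution or the loss, and it is analyzed by polarization and Cauchy–Schwarz. Second, it replaces the fast-rate theorem by the observation that hinge losses of all scales, once divided by the norm of the classifier, lie in one bounded class up to additive constants. The Lagrangian, both population minimizers and the localization argument all disappear.

The ingredients have precedents. Comparison with a single projected classifier is standard for random projections, where $Aw_0$ itself works with high probability [6, 7]. Cutting a vector into sparse blocks is a basic device of compressed sensing [8]. Nelson, Nguyen and Woodruff [9] separate large and small coordinates to estimate inner products from sketches, with a nonlinear decoder. Treating the margin as a variable is familiar from the $\nu$-SVM [10]. Remark 5.3 of [1] mentions, without proof, that Rademacher complexity can handle the statistical step. We have not seen thresholding used to prove the compressed learning theorem.

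Section 2 fixes notation and Section 3 states the theorem. Sections 4 and 5 contain the whole proof. The remaining material is supplementary: Section 6 treats unknown bases and other data domains, Section 7 gives two examples on the form of the bound, and Section 8 concludes.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Logarithms are natural. A vector is $k$-sparse if at most $k$ of its entries are non-zero. For an integer $k\ge1$ and a radius $R>0$, the *data domain* is

$$\mathcal X=\{(x,y): x\in\mathbb R^n \text{ is } k\text{-sparse},\ \|x\|\le R,\ y\in\{-1,1\}\}.$$

Let $\mathcal D$ be a distribution on $\mathcal X$, and let $(x_1,y_1),\dots,(x_M,y_M)$ be drawn i.i.d. from $\mathcal D$. The measurement matrix $A\in\mathbb R^{m\times n}$ is fixed. The learner sees only the pairs $(Ax_i,y_i)$, which lie in the *measurement domain*.

### 2.1 Soft Margin SVM Classifiers

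We use $w\in\mathbb R^n$ for classifiers in the data domain and $z\in\mathbb R^m$ for classifiers in the measurement domain. Their true hinge losses are

$$H_{\mathcal D}(w)=\mathbf E\,(1-y\,w^\top x)_+,\qquad H_{\mathcal D}(z)=\mathbf E\,(1-y\,z^\top Ax)_+ .$$

The empirical hinge loss of $z$ is $\hat H(z)=\frac1M\sum_{i=1}^M(1-y_i\,z^\top Ax_i)_+$. The soft margin SVM with parameter $C>0$ is

$$\hat z=\arg\min_{z\in\mathbb R^m}\ \hat H(z)+\frac{\|z\|^2}{2C}. \tag{1}$$

## 3 Compressed Learning

The following is Theorem 3.1 of [1], with the constant and the choice of $C$ made explicit. It is proved in Section 5.

**Theorem 3.1 (Compressed Learning).** *Let $0\le\epsilon\le1$ and $0<\delta\le1/2$. Suppose that*

$$(1-\epsilon)\|x\|^2\le\|Ax\|^2\le(1+\epsilon)\|x\|^2\quad\text{for every $2k$-sparse } x\in\mathbb R^n. \tag{2}$$

*Let $w_0\in\mathbb R^n$ be any non-zero classifier, and set*

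$$\Delta=R\sqrt{\epsilon+\frac{\log(1/\delta)}{M}},\qquad C=\frac{\|w_0\|}{5\Delta}.$$

*Then, with probability at least $1-2\delta$ over the sample,*

$$H_{\mathcal D}(\hat z)\le H_{\mathcal D}(w_0)+35\,\|w_0\|\,\Delta .$$

Since $\Delta^2\le\max\{1,R^2\}\,(R^2\epsilon+\log(1/\delta)/M)$, this gives the bound as printed in [1],

$$H_{\mathcal D}(\hat z)\le H_{\mathcal D}(w_0)+O\left(\sqrt{\|w_0\|^2\left(R^2\epsilon+\frac{\log(1/\delta)}M\right)}\right). \tag{3}$$

In (3) the dependence of the sampling term on $R$ is absorbed in the $O(\cdot)$; Section 7 shows that this dependence cannot be removed. The parameter $C$ is tuned to $\|w_0\|$ in [1] as well, in the last step of the proof. The case $w_0=0$ corresponds to the limit $C\to0$, where $\hat z=0$ and there is nothing to prove.

The argument of [1] links $\hat z$ to $w_0$ through four intermediate classifiers. We use one, which we now construct.

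## 4 Restricted Isometry and Dense Classifiers

Condition (2) is the *restricted isometry property*, or $(2k,\epsilon)$-RIP. We begin with a standard consequence (see, for instance, [5]).

**Lemma 4.1.** *If $A$ satisfies (2) and $x,x'$ are $k$-sparse, then*

$$|(Ax)^\top Ax'-x^\top x'|\le\epsilon\|x\|\|x'\|.$$

**Proof:** We may assume that $\|x\|=\|x'\|=1$. Put $Q(p)=\|Ap\|^2-\|p\|^2$. The vectors $x\pm x'$ are $2k$-sparse, so

$$4\,|(Ax)^\top Ax'-x^\top x'|=|Q(x+x')-Q(x-x')|\le\epsilon\left(\|x+x'\|^2+\|x-x'\|^2\right)=4\epsilon.\qquad\blacksquare$$

The next lemma is the main step. The small coordinates of a classifier hardly matter, because a sparse vector meets only $k$ of them. The large coordinates are few enough for Lemma 4.1 to control.

**Lemma 4.2 (Thresholding).** *Let $A$ satisfy (2) with $0\le\epsilon\le1$. For every $w\in\mathbb R^n$ there is $z\in\mathbb R^m$ such that $\|z\|^2\le3\|w\|^2$ and*

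$$|z^\top Ax-w^\top x|\le3\sqrt\epsilon\,\|w\|\|x\|\quad\text{for every $k$-sparse } x.$$

**Proof:** If $\epsilon=0$, Lemma 4.1 applied to the standard basis gives $A^\top A=I$, and $z=Aw$ works. So let $\epsilon>0$, and by scaling let $\|w\|=1$.

Obtain $w'$ from $w$ by setting to zero every coordinate of magnitude at most $\sqrt{\epsilon/k}$, and put

$$z=Aw'.$$

For $k$-sparse $x$, the deleted coordinates contribute

$$|(w-w')^\top x|\le\sqrt{\epsilon/k}\;\|x\|_1\le\sqrt\epsilon\,\|x\|. \tag{4}$$

At most $k/\epsilon$ coordinates survive. Hence $w'=w_1+\dots+w_r$, where the $w_j$ are $k$-sparse vectors with disjoint supports and $r=\lceil1/\epsilon\rceil\le2/\epsilon$. By Cauchy–Schwarz, $\sum_j\|w_j\|\le\sqrt r\,\|w'\|\le\sqrt{2/\epsilon}$. Applying Lemma 4.1 to each pair $(w_j,x)$, and then to each pair $(w_i,w_j)$, gives

$$|z^\top Ax-w'^\top x|\le\epsilon\sum_j\|w_j\|\,\|x\|\le\sqrt{2\epsilon}\,\|x\|, \tag{5}$$

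$$\|z\|^2\le\|w'\|^2+\epsilon\Big(\sum_j\|w_j\|\Big)^2\le3.$$

Adding (4) and (5) finishes the proof, since $1+\sqrt2\le3$. $\blacksquare$

## 5 Compressed Learning from a Single Comparison

It remains to show that the SVM competes with the classifier of Lemma 4.2. We use the basic Rademacher bound combined with the contraction lemma [11, Theorem 3.3 and Lemma 5.7].

**Theorem 5.1 (Rademacher bound [11]).** *Let $v_1,\dots,v_M$ be i.i.d. copies of a random vector $v$, and let $\sigma_1,\dots,\sigma_M$ be uniform signs, independent of each other and of the sample. Let $\mathcal F$ be a class of real functions, and let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $0\le\phi(f(v))\le b$ for all $f\in\mathcal F$. With probability at least $1-2\delta$, every $f\in\mathcal F$ satisfies*

$$\Big|\mathbf E\,\phi(f(v))-\frac1M\sum_i\phi(f(v_i))\Big|\le\frac2M\,\mathbf E\sup_{g\in\mathcal F}\sum_i\sigma_ig(v_i)+b\sqrt{\frac{\log(1/\delta)}{2M}}. \tag{6}$$

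The bound in [11] is one-sided; applying it to $\phi$ and to $b-\phi$ gives (6).

Comparing $\hat z$ with $0$ in (1) shows that $\|\hat z\|\le\sqrt{2C}$. Using (6) on this ball would give only the rate $M^{-1/3}$ after tuning $C$. We use it instead on unit classifiers with a variable margin, which covers all norms at once.

**Lemma 5.2 (Rescaling).** *Suppose that $\|Ax\|\le\sqrt2R$ almost surely. Let $0<\delta\le1/2$ and $\gamma=9R\sqrt{\log(1/\delta)/M}$. With probability at least $1-2\delta$,*

$$|H_{\mathcal D}(z)-\hat H(z)|\le\gamma\|z\|\quad\text{for all } z\in\mathbb R^m.$$

**Proof:** Put $v=yAx$, $v_i=y_iAx_i$ and $\rho=\sqrt2R$, so that $\|v\|\le\rho$. Apply Theorem 5.1 with $\phi(a)=a_+$, $b=2\rho$ and

$$\mathcal F=\{v\mapsto t-u^\top v:\ 0\le t\le\rho,\ \|u\|=1\}.$$

Bounding first moments by second moments,

$$\mathbf E\sup_{t,u}\sum_i\sigma_i(t-u^\top v_i)\le\rho\,\mathbf E\Big|\sum_i\sigma_i\Big|+\mathbf E\Big\|\sum_i\sigma_iv_i\Big\|\le2\rho\sqrt M .$$

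The right side of (6) is thus at most $R\,\big(4\sqrt2+2\sqrt{\log(1/\delta)}\big)/\sqrt M$. This is at most $\gamma$, because $4\sqrt2\le7\sqrt{\log2}$.

So, with probability at least $1-2\delta$, the true and empirical means of $(t-u^\top v)_+$ differ by at most $\gamma$ for all unit $u$ and all $t\in[0,\rho]$. The same then holds for every $t>\rho$, since in that range

$$(t-u^\top v)_+=(\rho-u^\top v)_++(t-\rho)$$

and the constant cancels between the two means. For $z\ne0$ the lemma now follows from

$$(1-z^\top v)_+=\|z\|\,(t-u^\top v)_+,\qquad t=\frac1{\|z\|},\quad u=\frac z{\|z\|}.$$

For $z=0$ both losses equal $1$. $\blacksquare$

**Proof of Theorem 3.1:** By (2), $\|Ax\|\le\sqrt2R$ on the data domain. Assume that the event of Lemma 5.2 holds. Since $\gamma\|z\|\le\|z\|^2/(2C)+C\gamma^2/2$, every $z\in\mathbb R^m$ satisfies

$$\begin{aligned}
H_{\mathcal D}(\hat z)&\le\hat H(\hat z)+\frac{\|\hat z\|^2}{2C}+\frac{C\gamma^2}2\\
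&\le\hat H(z)+\frac{\|z\|^2}{2C}+\frac{C\gamma^2}2\\
&\le H_{\mathcal D}(z)+\frac{\|z\|^2}{C}+C\gamma^2,
\end{aligned} \tag{7}$$

where the middle step is the definition (1) of $\hat z$.

Take the $z$ that Lemma 4.2 assigns to $w_0$. The hinge loss is $1$-Lipschitz, so $H_{\mathcal D}(z)\le H_{\mathcal D}(w_0)+3\sqrt\epsilon R\|w_0\|$. Using $\|z\|^2\le3\|w_0\|^2$, $\sqrt\epsilon R\le\Delta$ and $\gamma\le9\Delta$, we obtain

$$H_{\mathcal D}(\hat z)-H_{\mathcal D}(w_0)\le3\|w_0\|\Delta+\frac{3\|w_0\|^2}C+81\,C\Delta^2. \tag{8}$$

For $C=\|w_0\|/(5\Delta)$, the right side is $(3+15+81/5)\|w_0\|\Delta\le35\|w_0\|\Delta$. $\blacksquare$

**Remark 5.3.** The event of Lemma 5.2 involves neither $C$ nor $w_0$. Hence (8) holds for all $C>0$ and all $w_0$ simultaneously, even when $C$ is chosen after seeing the sample.

## 6 Unknown Bases and Other Data Domains

Suppose that $x=\Psi s$, where $\Psi$ is an unknown orthogonal matrix, $s$ is $k$-sparse, and $A\Psi$ satisfies (2). Theorem 3.1 then applies to the data $s$, the matrix $A\Psi$ and the classifier $\Psi^\top w_0$. The SVM is unchanged and never uses $\Psi$. This recovers the universality observed in [1].

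Thresholding uses sparsity, while [1] also discusses manifolds and [3] allows general sets. For such data, Lemma 4.2 can be replaced by the following less explicit statement. Its proof combines the convex hull idea of [1, 5] with an argument from the optimal recovery of linear functionals [12].

**Lemma 6.1.** *Let $T\subset\mathbb R^n$ be a non-empty set of vectors of norm at most $R$, with $|(Ax)^\top Ax'-x^\top x'|\le\epsilon R^2$ for all $x,x'\in T$. For every $w\in\mathbb R^n$ and $\lambda>0$ there is $z\in\mathbb R^m$ such that*

$$\sup_{x\in T}|z^\top Ax-w^\top x|+\frac{\|z\|^2}{2\lambda}\le\frac{\|w\|^2}{2\lambda}+\frac{\lambda\epsilon R^2}2 .$$

**Proof:** Let $K$ be the closed convex hull of $T\cup(-T)$. It is compact, and by bilinearity and continuity $\|p\|^2\le\|Ap\|^2+\epsilon R^2$ for all $p\in K$. Let $p$ maximize $w^\top p-\frac\lambda2\|Ap\|^2$ over $K$, and put $z=\lambda Ap$. The gradient at $p$ is $w-A^\top z$, so $(w-A^\top z)^\top(q-p)\le0$ for all $q\in K$. Taking $q=\pm x$ with $x\in T$ gives

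$$\begin{aligned}
|w^\top x-z^\top Ax|&\le w^\top p-\lambda\|Ap\|^2\\
&\le\frac{\|w\|^2}{2\lambda}+\frac\lambda2\|p\|^2-\lambda\|Ap\|^2\\
&\le\frac{\|w\|^2}{2\lambda}+\frac{\lambda\epsilon R^2}2-\frac{\|z\|^2}{2\lambda}.\qquad\blacksquare
\end{aligned}$$

If the data lie in $T$ and $\epsilon\le1$, then again $\|Ax\|\le\sqrt2R$, so (7) holds with probability at least $1-2\delta$. Taking $\lambda=C/2$ yields

$$H_{\mathcal D}(\hat z)\le H_{\mathcal D}(w_0)+\frac{\|w_0\|^2}C+C\left(\frac{\epsilon R^2}4+\gamma^2\right).$$

Since $\epsilon R^2/4+\gamma^2\le81\Delta^2$, this implies (8). The conclusion of Theorem 3.1 therefore holds on every such set $T$.

## 7 Two Examples

**The sampling term must depend on $R$.** Take $n=m=k=1$, $A=1$ and $\epsilon=0$. Let $y=1$ always, let $x=R$ with probability $1/(2M)$ and $x=0$ otherwise, and let $w_0=1/R$. With probability at least $1/2$ all the sample points are zero. In that case $\hat z=0$ for every $C$, and $H_{\mathcal D}(\hat z)-H_{\mathcal D}(w_0)=1/(2M)$. For $\delta=1/10$ and fixed $M$, the square root in (3) tends to $0$ as $R\to\infty$. So (3) cannot hold with a constant independent of $R$.

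**The order $\sqrt\epsilon$ cannot be improved under (2) alone.** Let $n\ge2k$, let $\mathbf 1$ be the all-ones vector, and let $A=I-\frac1n\mathbf 1\mathbf 1^\top$. Then $\|Ax\|^2=\|x\|^2-(\mathbf 1^\top x)^2/n$, so (2) holds with $\epsilon=2k/n$. Let $y$ be a uniform sign, and let $x$ be $yR/\sqrt k$ times the indicator vector of a uniformly random set of $k$ coordinates. The classifier $w_0=\mathbf 1/(R\sqrt k)$ has zero hinge loss. On the other hand $\mathbf E[yAx]=0$, so every $z$ satisfies

$$H_{\mathcal D}(z)\ge\mathbf E\,[1-y\,z^\top Ax]=1=R\|w_0\|\sqrt{\epsilon/2}.$$

## 8 Conclusion

The compressed learning theorem follows from two independent facts. Under the restricted isometry property, a thresholded classifier keeps its predictions on all sparse vectors after measurement, up to an error of order $\sqrt\epsilon$. The sampling error of the hinge loss is at most proportional to the norm of the classifier, so the SVM's own penalty absorbs it. The first fact involves no loss function or learning algorithm, and can be combined with other norm-based guarantees for linear prediction.
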